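\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}

\title{Localized conformal model selection without an oracle level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short counting proof that the localized conformal model selection procedure of Wang and Wang has finite-sample marginal coverage. Run the procedure with each of the $n+1$ observations held out in turn. Among the runs that miss their held-out response, one with the largest lower calibration level already certifies that at least $(1-\alpha)(n+1)$ runs succeed. This replaces the oracle calibration and the permutation-invariance argument of the original proof. The proof is self-contained and applies to exchangeable data, any nonnegative localizer and any grid of levels.
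\end{abstract}

\section{Introduction}

A prediction is more useful when it comes with a reliable statement of its error. Conformal prediction provides one: it turns a fitted regression function into a prediction set whose coverage is guaranteed at every sample size, provided that the observations are exchangeable \citep{vovk2005,shafer2008}. This paper concerns the case in which several fitted functions compete, and one calibration sample serves both to choose among them and to size the prediction set.

One line of work treats the bias that this choice creates. \citet{yang2025} bound the coverage lost by reporting the smallest conformal set, and avoid the loss by a further split of the data. \citet{liang2024} avoid the split by including a hypothesized test response in the selection step. A second line makes the set depend on the location of the test point, by giving more weight to nearby residuals \citep{guan2023,hore2025}.

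\citet{wang2026} combine the two in a procedure called LCP-MS, which can choose different models in different parts of the covariate space. Their Theorem~1 states that it has coverage at least $1-\alpha$. Their proof, the only earlier one we know of, has two layers. The first shows that certain computable surrogate intervals enclose the leave-one-out intervals. The second introduces an oracle miscoverage level, calibrated with all $n+1$ responses. It shows that the coverage indicators at this random level are exchangeable, and then brackets the level between two computable ones. Comparison with a symmetric procedure on the full sample also underlies recent results on risk control for non-monotone losses \citep{angelopoulos2026} and with localization \citep{son2026}.

Our goal is to do without the oracle level. We keep the first layer, which we reprove by one chain of inequalities, and replace the second by a single extremal choice among the failures of LCP-MS itself. The general devices are not new. Bounding a number of exceptional indices and then averaging is classical in conformal prediction; see \citet{shafer2008} and the ``strange points'' of \citet{barber2021}. The extremal choice is modelled on the familiar validity proof for permutation $p$-values, which examines the least extreme rejected index; see \citet{harrison2012} for a weighted version of that result. What we add is the observation that, although the selected intervals need not be nested, ordering the failures by their lower calibration level makes this argument work.

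\section{A counting proof for localized conformal model selection}

We first recall the procedure of \citet{wang2026}. We observe a calibration sample $\cD=((X_i,Y_i))_{i=1}^n$ in $\cX\times\R$ and a test covariate $X_{n+1}$, and wish to predict $Y_{n+1}$. Fix measurable functions $f_1,\ldots,f_K:\cX\to\R$, a measurable localizer $H:\cX^2\to[0,\infty)$ and a discrete grid $\Gamma\subseteq[0,1]$. Write $[n]=\{1,\ldots,n\}$.

Given a sample $\mathcal A$, a covariate $x$ and a level $\gamma$, model $k$ has the interval $C_k(\mathcal A,x,\gamma):=\{y\in\R:|y-f_k(x)|\le q_k\}$, whose radius is the weighted quantile\footnote{Allowing negative $v$ matters only at $\gamma=1$ when the weights have positive sum. All intervals at that level are then empty, so \eqref{eq:sandwich} is trivial there and the rest of the proof is unchanged.}
\begin{equation}\label{eq:radius}
q_k:=\min\Bigl\{v\in[0,\infty]:\sum_{(X,Y)\in\mathcal A}H(X,x)\,\one\{|Y-f_k(X)|\le v\}\ge(1-\gamma)\sum_{(X,Y)\in\mathcal A}H(X,x)\Bigr\}.
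\end{equation}
Let $C_{\min}(\gamma)$ be the shortest of the $K$ intervals $C_k(\cD,X_{n+1},\gamma)$, taking the smallest $k$ in case of a tie.

To calibrate $\gamma$, each calibration point is predicted from the other $n$ points, with a surrogate in place of the unknown response. Let $\cD_{-i}$ be $\cD$ without its $i$th entry. For $i\in[n]$, the \emph{surrogate intervals} are
\begin{align*}
C^-_{i,k}(\gamma)&:=C_k\bigl(\cD_{-i}\cup\{(X_{n+1},f_k(X_{n+1}))\},X_i,\gamma\bigr),\\
C^+_{i,k}(\gamma)&:=C_k\bigl(\cD_{-i}\cup\{(X_{n+1},\infty)\},X_i,\gamma\bigr),
\end{align*}
where samples are counted with multiplicity. They give the test point the residuals $0$ and $\infty$ respectively. With $|\cdot|$ denoting length, the \emph{safe index set} is
\[
\cK_i(\gamma):=\Bigl\{k\in[K]:|C^-_{i,k}(\gamma)|\le\min_{\ell\in[K]}|C^+_{i,\ell}(\gamma)|\Bigr\},
\]
and it determines an inner and an outer set,
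\[
I_i(\gamma):=\bigcap_{k\in\cK_i(\gamma)}C^-_{i,k}(\gamma),
\qquad
O_i(\gamma):=\bigcup_{k\in\cK_i(\gamma)}C^+_{i,k}(\gamma).
\]
Put $m:=(1-\alpha)(n+1)$. The lower and upper calibration levels are
\begin{equation}\label{eq:levels}
\begin{aligned}
\hat\gamma_L&:=\max\bigl\{\gamma\in\Gamma:\#\{i\in[n]:Y_i\in I_i(\gamma)\}\ge m\bigr\},\\
\hat\gamma_U&:=\max\bigl\{\gamma\in\Gamma:\#\{i\in[n]:Y_i\in O_i(\gamma)\}\ge m-1\bigr\},
\end{aligned}
\end{equation}
and the output is
\begin{equation}\label{eq:output}
C_{\text{LCP-MS}}(\cD,X_{n+1},\alpha):=\bigcup_{\gamma\in[\hat\gamma_L,\hat\gamma_U]\cap\Gamma}C_{\min}(\gamma).
\end{equation}
Wang and Wang leave the output unspecified when a maximum in \eqref{eq:levels} does not exist. We follow the usual conformal convention and return $\R$ in that case; Section~\ref{sec:examples} shows that falling back on levels in $\Gamma$ would not suffice. Whenever their output is defined, it equals ours.

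The following is Theorem~1 of \citet{wang2026}, stated for exchangeable data.

\begin{theorem}\label{thm:main}
If $(X_1,Y_1),\ldots,(X_{n+1},Y_{n+1})$ are exchangeable, in particular if they are i.i.d., then for every $\alpha\in[0,1]$,
\[
\pr\bigl(Y_{n+1}\in C_{\textup{LCP-MS}}(\cD,X_{n+1},\alpha)\bigr)\ge1-\alpha.
\]
\end{theorem}

\begin{proof}
For $j\in[n+1]$, let \emph{run $j$} be LCP-MS with point $j$ as the test point and the other $n$ points as the calibration sample. Mark its quantities with a superscript $j$, and say that it \emph{fails} if its output omits $Y_j$. By exchangeability all runs have the same failure probability. It therefore suffices to show that, for any fixed data, at most $\alpha(n+1)$ runs fail.

Fix $i\ne j$ and $\gamma$, and let $q_1,\ldots,q_K$ be the radii at $X_i$ in run $i$. Run $j$ computes its surrogate radii $q_\ell^-$ and $q_\ell^+$ at $X_i$ from the same weighted residuals, except that the residual of point $j$ becomes $0$ or $\infty$. Raising a residual can only lower the left-hand sum in \eqref{eq:radius}, so $q_\ell^-\le q_\ell\le q_\ell^+$. The model $k$ chosen by run $i$ thus satisfies $q_k^-\le q_k=\min_\ell q_\ell\le\min_\ell q_\ell^+\le q_k^+$. Hence $k\in\cK_i^j(\gamma)$ and
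\begin{equation}\label{eq:sandwich}
I_i^j(\gamma)\subseteq C^i_{\min}(\gamma)\subseteq O_i^j(\gamma).
\end{equation}

If some run fails, let $g$ be the largest value of $\hat\gamma_L$ among the failing runs, and put
\[
S:=\{i\in[n+1]:Y_i\in C^i_{\min}(g)\}.
\]
The first inclusion in \eqref{eq:sandwich}, for a run attaining $g$, gives $\#S\ge m$. Now let $j$ be any failing run. The second inclusion gives $Y_i\in O_i^j(g)$ for the at least $m-1$ indices $i\in S\setminus\{j\}$, so $g\le\hat\gamma_U^j$. Also $\hat\gamma_L^j\le g$ by the choice of $g$. The output of run $j$ therefore contains $C^j_{\min}(g)$, and since it omits $Y_j$, we have $j\notin S$. So at most $n+1-m=\alpha(n+1)$ runs fail.
\end{proof}

\section{Numerical examples}\label{sec:examples}

We give two exact calculations, neither of which is needed for the proof. Both refer to the oracle level of \citet{wang2026}, which in our notation is the largest $\gamma\in\Gamma$ such that $Y_i\in C^i_{\min}(\gamma)$ for at least $m$ indices $i\in[n+1]$.

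We first show that $g$ is a different quantity from the oracle level. Take $n=4$, $\alpha=2/5$, $K=1$, $f_1\equiv0$, $H\equiv1$ and $Y_i=i$ for $i\in[5]$, so that $m=3$. Let $\Gamma=\{0,1/4,1/2,3/4\}$. At $\gamma=1-r/4$, each radius is the $r$th smallest of four residuals, so $Y_i\in C^i_{\min}(\gamma)$ exactly when $i\le r$. The oracle level is thus $1/4$, and it certifies runs $1$, $2$ and $3$. In any run, the calibration response of rank $s\in[4]$ lies in its inner set exactly when $s<r$, and in its outer set exactly when $s\le r$. Every run therefore has $\hat\gamma_L=0$ and $\hat\gamma_U=1/2$, and only run $5$ fails. Hence $g=0$, and $S=\{1,2,3,4\}$ is precisely the set of successful runs.

We next explain the convention that follows \eqref{eq:output}. Fix $n$, $\alpha<1$ and a finite grid $\Gamma$. Let $H\equiv1$ and $Y\equiv0$. Let the $X_i\in\{0,1\}^K$ be i.i.d.\ with independent coordinates, each equal to $0$ with probability $\varepsilon$, and let $f_k(x)$ be the $k$th coordinate of $x$. With probability $1-(1-\varepsilon^n)^K$, some model has all its calibration residuals equal to zero. On this event each $C_{\min}(\gamma)$ is a singleton $\{f_k(X_{n+1})\}$, with $k$ determined by $\cD$ and $\gamma$. Consequently,
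\[
\pr\Bigl(Y_{n+1}\in\bigcup_{\gamma\in\Gamma}C_{\min}(\gamma)\Bigr)\le\varepsilon\,\#\Gamma+(1-\varepsilon^n)^K.
\]
This is less than $1-\alpha$ if we take $\varepsilon$ small and then $K$ large, so no fallback to levels in $\Gamma$ is valid. The oracle level also fails to exist here with positive probability. Otherwise at least $m$ indices would almost surely satisfy $Y_i\in\bigcup_{\gamma\in\Gamma}C^i_{\min}(\gamma)$, and averaging over $i$ would contradict the display.

\section{Discussion}

The proof of \citet{wang2026} is already short, and the inclusions \eqref{eq:sandwich} are theirs. The simplification lies in the rest of the argument. No third calibration problem is posed, so there is no oracle level whose permutation invariance must be checked, and no oracle predictor whose coverage must be established. Of the two bounds on the level, one now holds by the choice of $g$. Existence also needs no separate treatment, because $g$ is the largest of finitely many numbers that the failing runs have already computed. The oracle argument requires an additional case, though an easy one, for data such as those in our second example.

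Probability enters only through the statement that all runs are equally likely to fail, and this holds for any procedure, symmetric or not. The proof therefore applies unchanged if ties between models are broken by a rule that depends on the order of the calibration sample, or if $\hat\gamma_L$ is any measurably chosen level that meets its constraint in \eqref{eq:levels}. As in the original theorem, the guarantee is marginal and says nothing about coverage at a given covariate value.

\end{document}
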